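\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{reminder}{Reminder}

\title{What the Routing Axioms Force:\\ Ratchet Costs and a Tight Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A routing protocol can be specified by the properties it should have, instead of by the metric it should optimize. Lev, Tennenholtz and Zohar gave such specifications for minimal spanning tree and weakest link routing. Each adds one axiom to a core of robustness, scale invariance, shift invariance and monotonicity. We determine what this core forces by itself. On networks with $n\ge4$ nodes and real weights, a routing function that satisfies it must minimize a \emph{ratchet cost}, a piecewise linear recursion with two parameters per directed link. Every choice of parameters is realized, so only tie-breaking is left open.

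We then find the limits of both characterizations, again for $n\ge 4$. The minimal spanning tree theorem is false as stated. Its five axioms force a tree that is at most one edge exchange from minimal, and for nonnegative weights they guarantee a ratio of exactly $2$. The weakest link theorem needs its extra axiom only on triangles through the destination, but without it no approximation guarantee survives. Finally, the new solutions are expensive: an anonymous solution either routes by bottlenecks or needs $\Omega(n/\log^4 n)$ bits of deterministic communication on a ring with small integer weights.
\end{abstract}

\section{Introduction}

When many agents must reach a common destination, someone has to decide which links they use. The usual way to decide is to choose a metric, such as delay or bandwidth, and optimize it. The axiomatic way is to list the behavior that the network should have, and then ask which algorithms remain. A list of this kind is useful to the extent that we know what each of its items rules out.

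Lev, Tennenholtz and Zohar~\cite{LTZ} introduced such a list for destination-based routing. Its main item is {\bf robustness}: when a link fails, nodes that were not using it keep their paths. Two others, {\bf scale invariance} and {\bf shift invariance}, make the unit and the origin of the weights irrelevant. The fourth, {\bf monotonicity}, says that a bad enough link is avoided if possible. According to~\cite{LTZ}, adding a ``first hop'' axiom to these four gives the minimal spanning tree, while adding an ordinal axiom, with large weights regarded as good, gives weakest link routing. The two added axioms are the most specialized on the list, and one would like to weaken or remove them.

The following example shows that they cannot simply be removed. Each node advertises a cost. A node that uses a direct link to the destination advertises the weight of that link. A node that hears cost $x$ over a link of weight $a$ is offered the cost
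\[
\max\{x,\ (x+a)/2\},
\]
and it takes its cheapest offer. The cost is a running average that is never allowed to fall, so we call it a \emph{ratchet}. With suitable tie-breaking, this rule satisfies all four core axioms. Yet on a triangle with destination $d$ and weights $W(u,d)=1$, $W(v,u)=9$, $W(v,d)=6$, it sends $v$ through $u$. The result is not a minimal spanning tree, a shortest path tree or a weakest link tree.

We show that variants of this example are the only obstacle, and we measure how far the two characterizations can be pushed. All of the following results assume $n\ge4$ nodes and real weights.
\begin{itemize}
\item {\bf Ratchet routing:} Every function that satisfies the four core axioms minimizes a ratchet cost, and every ratchet cost occurs (Theorem~\ref{thm:ratchet}). We assume no continuity, no symmetry between nodes and no ranking of paths.
\item {\bf Minimal spanning tree:} For every $n\ge 4$ we construct a counterexample to \cite[Theorem~1]{LTZ}, and we prove the sharp replacement. The five axioms permit one wrong edge, only when the tree is a path ending at the destination, and for nonnegative weights the worst ratio is exactly $2$ (Theorem~\ref{thm:mst}).
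\item {\bf Weakest link:} In \cite[Theorem~3]{LTZ}, the ordinal axiom is needed only on triangles through the destination. A function that satisfies the other axioms and fails this test has an unbounded approximation ratio (Theorem~\ref{thm:weak}).
\item {\bf Message length:} An anonymous function that satisfies the core axioms and does not route by bottlenecks needs $\Omega(n/\log^4n)$ bits of deterministic communication on a ring with weights in $\{0,\dots,n\}$ (Theorem~\ref{thm:bits}). The minimal spanning tree needs $O(\log n)$ bits, and every function can make do with $O(n\log n)$.
\end{itemize}

After reviewing earlier work we fix the model and the axioms. We then prove these results in turn, and finish by showing that the hypotheses of the classification are all needed.

\section{Related Work}

The model and the axioms come from~\cite{LTZ}, as does the rescaling argument in our Lemma~\ref{lem:local}. That paper argues by examples that its axioms are independent, but it does not describe the functions that remain when one is dropped. We know of no later work that does so, or that corrects its minimal spanning tree theorem. Segarra et al.~\cite{SRMR} characterize shortest path distances by axioms, but their object is a metric on the nodes and not a choice of routes.

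Algebraic routing theory starts from a way of valuing paths and asks when optimal paths can be used hop by hop. Sobrinho~\cite{Sob} identified the relevant conditions: extending a path should not improve it, and a common extension should not reverse a comparison. Le Roux~\cite{LR} gives necessary and sufficient conditions for a total order on paths to admit stable routings. Our proof that every ratchet is realized is an instance of this familiar theory. The converse is different, since the path values have to be extracted from the axioms. Twice in doing so we build three nodes each of which prefers to route through the next. This is the dispute wheel of Griffin, Shepherd and Wilfong~\cite{GSW}.

The two-slope form of our recursion is known in measurement theory, where Luce and Narens~\cite{LN} call the binary operations compatible with an interval scale \emph{dual bilinear}. Our task is to show that a routing function is governed by such operations at all, and to find which slopes are possible. The communication bound combines the standard fooling set argument~\cite{KN} with Dobrowolski's theorem~\cite{Dob}. The link between Mahler measure and the number of distinct sums of powers is also known; see Breuillard and Varj\'u~\cite{BV}.

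\section{Setup}

Fix a set $V$ of $n$ vertices and a destination $d\in V$. As in~\cite{LTZ}, no axiom relates different vertex sets or different destinations. Graphs are simple, undirected and connected. Their weights $W$ are arbitrary reals, since the axioms allow every real shift.

\begin{definition}
A \emph{routing function} $f$ assigns a spanning tree $f(G)$ to every weighted graph $G$ on $V$. A \emph{route} of $v\neq d$ is a simple path from $v$ to $d$, together with its weights. It is \emph{direct} if it has one edge and \emph{indirect} otherwise. The route of $v$ in $f(G)$ is its \emph{selected} route. A neighbor of $v$ is \emph{available} to $v$ if its path to $d$ in $f(G)$ avoids $v$.
\end{definition}

If $R$ is a route of $u$ that avoids $v$, then $(v,u)R$ denotes its extension by the edge $(v,u)$. We write $t_+=\max\{t,0\}$.

\begin{definition}
Choose $\lambda_{vu}\in(0,1]$ and $\mu_{vu}\in[0,\infty)$ for each ordered pair of distinct vertices $v,u\neq d$, and put
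\begin{equation}\label{eq:F}
F_{vu}(x,a)=x+\lambda_{vu}(a-x)_++\mu_{vu}(x-a)_+ .
\end{equation}
The \emph{ratchet cost} $c$ with these parameters gives a direct route the weight of its edge, and satisfies
\begin{equation}\label{eq:rec}
c\bigl((v,u)R\bigr)=F_{vu}\bigl(c(R),W(v,u)\bigr).
\end{equation}
We say that $f$ \emph{minimizes} $c$ if, in every graph, the selected route of each vertex has the least cost among that vertex's routes.
\end{definition}

The example of the introduction has $(\lambda,\mu)=(\frac12,0)$ on every link. When $\mu>0$, a link is also penalized for being lighter than the cost so far. We compare ratchets with three classical options:
\begin{itemize}
\item \emph{Minimal spanning tree (MST):} the tree has the least total weight.
\item \emph{Bottleneck:} each selected route minimizes the weight of its heaviest edge. This is the ratchet with $(\lambda,\mu)=(1,0)$ on every link.
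\item \emph{Weakest link:} each selected route maximizes the weight of its lightest edge. This is bottleneck routing for the weights $-W$.
\end{itemize}

\section{Axioms}

We keep the numbering of~\cite{LTZ}. The first axiom confines the effect of a failure to the users of the failed link.

\begin{axiom}[Robustness]
If $G-e$ is connected, every vertex whose selected route in $G$ avoids $e$ has the same selected route in $G-e$.
\end{axiom}

The next two together say that an increasing affine map of the weights has no effect.

\begin{axiom}[Scale Invariance]
Multiplying all weights by the same $\alpha>0$ does not change the tree.
\end{axiom}

\begin{axiom}[Shift Invariance]
Adding the same $\alpha\in\mathbb R$ to all weights does not change the tree.
\end{axiom}

The fourth determines whether weights are costs or capacities.

\begin{axiom}[Monotonicity]
If $G-e$ is connected and the other weights are fixed, then $e\notin f(G)$ for all sufficiently large $W(e)$. \emph{Inverse monotonicity} requires this for all sufficiently negative $W(e)$ instead.\footnote{This is how the axiom is explained and used in~\cite{LTZ}. The formal wording there covers only edges that $f$ omits for some weighting. A rule that ignores the weights would satisfy that wording, so we use the intended form.}
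\end{axiom}

The last describes a node that cares only about the price of its own link.

\begin{axiom}[First Hop]
Suppose that under two weightings of a graph, $v$ has the same available neighbors, and its edges to them have the same weights. Then its two selected routes start with the same edge.\footnote{Our proofs invoke this axiom only when all neighbors of $v$ are available, and our examples satisfy it in full. So nothing depends on how the clause about other neighbors in~\cite{LTZ} is read.}
\end{axiom}

We call $f$ \emph{anonymous} if, on graphs with pairwise distinct weights, it commutes with renaming the vertices other than $d$. Anonymity is assumed only in Section~\ref{sec:bits}.

\section{Ratchet Routing}

\begin{theorem}\label{thm:ratchet}
Let $n\ge4$.
\begin{enumerate}
\item[(a)] A routing function that satisfies axioms 1--4 minimizes the ratchet cost for exactly one choice of the parameters.
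\item[(b)] Every ratchet cost is minimized by a routing function that satisfies axioms 1--4. If the parameters are the same on all links, this function can be taken anonymous.
\item[(c)] If all $\mu_{vu}$ are positive, then on each graph, for almost every weighting, only one tree gives every vertex a cheapest route.
\end{enumerate}
\end{theorem}

The idea is to price a route by the weight at which a direct link would replace it. We first show that vertices which play no part in a comparison can be ignored.

A \emph{partial graph} is a connected weighted graph $H$ with $d\in V(H)\subseteq V$. A \emph{completion} of $H$ is a graph on $V$ obtained by hanging the missing vertices from $H$ in trees. A \emph{selector} on $(V,d)$ assigns a spanning tree to every partial graph and has the following \emph{restriction} property: if $H'\subseteq H$ are partial graphs and $H'$ contains the selected route of $v$ in $H$, then $v$ has the same selected route in $H'$.

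\begin{lemma}\label{lem:partial}
If $f$ is robust and monotone, the vertices of a partial graph $H$ have the same selected routes in all completions of $H$. These routes define a selector, also written $f$, which inherits axioms 2--4 from $f$.
\end{lemma}

\begin{proof}
We may assume that $H$ has a vertex $u\ne d$. In a completion, let $z\notin V(H)$, let $p$ be the next vertex from $z$ towards $H$, and let $p'\in\{u,d\}\setminus\{p\}$. Add the edge $(z,p')$. If its weight is large enough, it is omitted by monotonicity, and the tree is unchanged by robustness. Now delete $(z,p)$. This gives another completion. The routes of the vertices of $H$ lie inside $H$, so they have not changed.

Given two completions, treat the vertices $z\notin V(H)$ one at a time. In both graphs, move $z$ to $u$ unless it already hangs from $u$, and then move it to $d$, using a common large weight for this last edge. At the end the two graphs are equal, which proves the first claim.

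Axioms 2--4 pass to $H$ by applying them to a completion. If $H'\subseteq H$, any completion of $H$ has a spanning subgraph that completes $H'$. Deleting the other edges one at a time and using robustness proves restriction.
\end{proof}

The next two lemmas hold for every selector. For an indirect route $P$ of $v$, let $S(P)$ be the set of all $y$ such that $v$ goes direct in the cycle formed by $P$ and an edge $(v,d)$ of weight $y$. We say that $P$ has \emph{threshold} $t$ if
\[
(-\infty,t)\subseteq S(P)\subseteq(-\infty,t].
\]
The threshold of a direct route is defined to be its weight.

\begin{lemma}\label{lem:compare}
Let $P$ be the selected route of $v$ in a partial graph, and let $Q$ be another route of $v$ in that graph. If both are indirect, then $S(P)\subseteq S(Q)$. If both have thresholds, direct or not, then the threshold of $P$ is at most that of $Q$.
\end{lemma}

\begin{proof}
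By restriction, $P$ is selected in $P\cup Q$. Suppose both routes are indirect, and add to $P\cup Q$ an edge $(v,d)$ of weight $y\in S(P)$. If the selected route of $v$ were now indirect, restriction to $P\cup Q$ would show that it is $P$. Restriction to $P+(v,d)$ would then contradict $y\in S(P)$. So $v$ goes direct, and restriction to $Q+(v,d)$ gives $y\in S(Q)$.

If instead $P$ is direct with weight $y$, then $y\in S(Q)$. If $Q$ is direct with weight $y$, then $y\notin S(P)$. The claim about thresholds follows in all three cases.
\end{proof}

Write $P_{vu}(x,a)$ for the route $(v,u,d)$ with $W(u,d)=x$ and $W(v,u)=a$.

\begin{lemma}\label{lem:extend}
\begin{enumerate}
\item[(a)] Let $R$ be an indirect route of $u$ that avoids $v$ and has threshold $t$. If $x<t<x'$ and $W(v,u)=a$, then
\[
S(P_{vu}(x,a))\subseteq S((v,u)R)\subseteq S(P_{vu}(x',a)).
\]
\item[(b)] Suppose every $P_{vu}(x,a)$ has a real threshold $F_{vu}(x,a)$ that is continuous in $x$. Then every route has a threshold, these thresholds satisfy~\eqref{eq:rec}, and selected routes minimize them.
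\end{enumerate}
\end{lemma}

\begin{proof}
Add to $(v,u)R$ an edge $(u,d)$ of weight $x$. The vertex $v$ is a leaf, so by restriction $u$ goes direct. Hence $v$ is given $P_{vu}(x,a)$, and Lemma~\ref{lem:compare} yields the first inclusion. With weight $x'$, the vertex $u$ is given $R$ and $v$ is given $(v,u)R$, which yields the second.

For (b), use induction on the number of edges. Letting $x\uparrow t$ and $x'\downarrow t$ in (a) shows that $(v,u)R$ has threshold $F_{vu}(t,a)$. Minimization follows from Lemma~\ref{lem:compare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratchet}]
For (a), fix distinct $v,u\ne d$ and a fourth vertex $z$. We find the thresholds of the routes $P=P_{vu}(x,a)$ in four steps.

\emph{Thresholds exist.} By monotonicity, $S(P)$ is bounded above. Suppose that $y<y'$, with $y\notin S(P)$ and $y'\in S(P)$. Consider a route $Q=(v,z,d)$. By monotonicity we can make $W(v,z)$ so large that $0\in S(Q)$, and then find $s>0$ with $s\notin S(Q)$. Apply to the weights of $Q$ the increasing affine map that sends $0$ to $y$ and $s$ to $y'$. The resulting route $Q'$ has $y\in S(Q')$ and $y'\notin S(Q')$. So neither of $S(P)$ and $S(Q')$ contains the other. But one of $P,Q'$ is selected in the cycle $P\cup Q'$, contradicting Lemma~\ref{lem:compare}. Thus $S(P)$ is closed downwards, and $P$ has a threshold $\phi(x,a)$, which for now may be $-\infty$.

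\emph{They have two slopes.} Axioms 2 and 3 give $\phi(\alpha x+\beta,\alpha a+\beta)=\alpha\phi(x,a)+\beta$ for $\alpha>0$. In a triangle on $d,u,v$, omitting either $(v,u)$ or $(u,d)$ makes $v$ go direct. By monotonicity, therefore, $\phi(0,s)=s\phi(0,1)$ and $\phi(s,0)=s\phi(1,0)$ both tend to $+\infty$ with $s$. So $\lambda_{vu}=\phi(0,1)$ and $1+\mu_{vu}=\phi(1,0)$ are positive reals. By affine invariance, $\phi(x,a)$ is given by~\eqref{eq:F} whenever $x\neq a$. The same holds for every ordered pair of vertices.

\emph{We have $\lambda_{vu}\le1$.} Let $x<t<x'$. By the previous step some route $(u,z,d)$ has a real threshold, and after a shift this threshold is $t$. Lemma~\ref{lem:extend}(a) gives $\phi(x,a)\le\phi(x',a)$. So $\phi$ is nondecreasing in $x$. Its slope for $x<a$ is $1-\lambda_{vu}$, which is therefore nonnegative. Letting $x$ approach $a$ from both sides also gives $\phi(a,a)=a$, so~\eqref{eq:F} holds everywhere. By Lemma~\ref{lem:extend}(b), $f$ minimizes the cost defined by~\eqref{eq:rec}.

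\emph{We have $\mu_{vu}\ge0$.} Suppose that $\mu=\mu_{vu}<0$. Weight the complete graph on $d,u,v,z$ by
\[
W(u,d)=0,\quad W(v,u)=-1,\quad W(v,d)=W(z,v)=\tfrac23\mu,\quad W(z,d)=W(u,z)=\tfrac13\mu .
\]
The routes $(v,u,d)$, $(z,v,d)$ and $(u,z,d)$ cost $\mu$, $\frac23\mu$ and $\frac13\mu$. The direct routes of $v$, $z$ and $u$ cost $\frac23\mu$, $\frac13\mu$ and $0$. So no vertex goes direct, which is impossible in a spanning tree.

The parameters are unique, because the cost of $P_{vu}(x,a)$ under any ratchet that $f$ minimizes must equal its threshold. This proves (a).

For (b), note that $F_{vu}$ is nondecreasing in $x$ and that $F_{vu}(x,a)\ge x$. Attach three sequences to each route: the costs of its suffixes, longest first; its edge weights, in order; and the names of its vertices, in order. Compare routes by the first sequence, then by the second, then by the third. Each comparison is lexicographic, with a proper prefix counted as smaller. This total order $\prec$ has two properties.
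\begin{enumerate}
\item[(i)] $R\prec(v,u)R$. Indeed, the cost sequence of $R$ is nonincreasing, and the extension puts a term at least as large in front of it.
\item[(ii)] If $R'\prec R$ are routes of $u$ that avoid $v$, then $(v,u)R'\prec(v,u)R$. Indeed, the new leading costs are in the same weak order, and a tie between them passes the comparison on to $R'$ and $R$.
\end{enumerate}
Give each vertex its least route. Suppose that $v$ is given $(v,u)R$, while $u$ is given $R'\prec R$. If $R'$ avoids $v$, then (ii) gives $v$ a smaller route. If $R'$ passes through $v$, then by (i) its suffix from $v$ is a smaller route. So the chosen routes are closed under taking suffixes, and they form a spanning tree. It remains to check the axioms.
\begin{description}
\item[Robustness (axiom 1)] A least route that survives a deletion is still least.
\item[Scale and shift invariance (axioms 2--3)] An increasing affine map of the weights acts on all costs by the same map, so $\prec$ is unchanged.
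\item[Monotonicity (axiom 4)] Let $G-e$ be connected and let $W(e)\to\infty$. The cost of a suffix that starts with $e$ tends to infinity, since every $\lambda_{vu}$ is positive. Hence so does the cost of every route through $e$. Each vertex also has a route that avoids $e$, whose cost stays fixed.
\end{description}
When the weights are distinct, names are never consulted in comparing two routes of a vertex. This gives anonymity for constant parameters.

For (c), let $P$ and $Q$ be routes of $v$ with different first edges, and let $e$ be the first edge of $P$. Then $c(Q)$ does not depend on $W(e)$, while $c(P)$, as a function of $W(e)$, takes each value at most twice. So $c(P)=c(Q)$ only on a null set of weightings. Outside finitely many such sets, the first edge of every vertex is determined.
\end{proof}

\section{Minimal Spanning Tree}

According to \cite[Theorem~1]{LTZ}, axioms 1--5 always produce an MST. The exact statement is the following.

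\begin{theorem}\label{thm:mst}
Let $n\ge4$.
\begin{enumerate}
\item[(a)] Let $f$ satisfy axioms 1--5. For every $G$, either $f(G)$ is an MST, or it is a Hamiltonian path $v,u,r,\dots,d$ that becomes an MST when $(u,r)$ is replaced by $(v,r)$. If the weights are nonnegative, $f(G)$ weighs at most twice as much as an MST.
\item[(b)] There is a function satisfying axioms 1--5 whose ratio to the MST, on graphs with positive weights, comes arbitrarily close to $2$.
\end{enumerate}
\end{theorem}

\begin{reminder}
A spanning tree is minimal if and only if each edge outside it is a heaviest edge of the cycle that it closes. If ties in weight are broken by a fixed order on pairs of vertices, there is a unique MST $m(G)$, and $m(G)-e\subseteq m(G-e)$. In $m(G)$, each vertex uses its lightest edge to an available neighbor. The function $m$ satisfies axioms 1--5.
\end{reminder}

In the next two lemmas, $f$ satisfies axioms 1--5.

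\begin{lemma}\label{lem:local}
In every partial graph, the first edge of each selected route is a lightest edge from its vertex to an available neighbor.
\end{lemma}

\begin{proof}
Suppose that the route of $v$ starts with $e'$, although $e=(v,u)$ is lighter and $u$ is available. Restrict to the union of $e$ and the selected routes of $v$ and $u$, and hang all missing vertices from $d$. This graph has one cycle, and the only edges at $v$ are $e$ and $e'$, both on the cycle. The tree omits $e$. Raise $W(e')$ until the tree omits $e'$ instead. Then apply the increasing affine map that fixes $W(e)$ and returns $W(e')$ to its old value. In both trees $v$ is a leaf, so both its neighbors are available. Its edges have the same weights as before, but its first hop has changed, contradicting axiom 5.
\end{proof}

Theorem~\ref{thm:ratchet} says nothing about choices between routes of equal cost, and such ties are common behind a shared heavy edge. To control them we treat an intermediate vertex as the destination.

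\begin{lemma}\label{lem:tail}
Let $R$ be a route of $r$, or the trivial path if $r=d$. Let $U$ consist of $r$ and all vertices not on $R$, and suppose $|U|\ge4$. Let $H$ be a connected graph with $r\in V(H)\subseteq U$. Then in $f(H\cup R)$, each vertex of $H$ reaches $r$ by a path whose heaviest edge is as light as possible in $H$.
\end{lemma}

\begin{proof}
The map $H\mapsto f(H\cup R)\cap H$ is a selector on $(U,r)$, and it obeys Lemma~\ref{lem:local}. In this proof ``direct'' means direct to $r$. By Lemma~\ref{lem:extend}(b), it suffices to show that two-edge routes have threshold $\max\{x,a\}$.

First consider a triangle $r,p,q$ with $W(q,r)<W(p,q)<W(p,r)$. Since $r$ is always available, $q$ goes direct. Then $q$ is available to $p$, so $p$ does not go direct.

Now consider any triangle with $W(u,r)=x$, $W(v,u)=a$ and $W(v,r)=y$. We claim that if $v$ routes through $u$, then $y\ge\max\{x,a\}$. Lemma~\ref{lem:local} gives $y\geq a$. Suppose $y<x$, and add a fourth vertex $z\in U$ with
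\[
y<W(z,v)<W(z,r)<W(u,z)<x .
\]
By the previous paragraph, $z$ is not direct in the triangle $r,z,v$, and $u$ is not direct in the triangle $r,u,z$. By assumption, $v$ is not direct in the triangle $r,u,v$. By restriction, no vertex is direct in the graph on all four vertices, which is impossible. This proves the claim.

Conversely, let $y>\max\{x,a\}$. By the claim with $u$ and $v$ exchanged, $u$ does not route through $v$. So $u$ is available to $v$, and $v$ routes through $u$ by Lemma~\ref{lem:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mst}]
For (a), let $T=f(G)$. Call an edge $e\notin T$ \emph{bad} if its weight is less than the maximum weight $M$ on the cycle $C$ of $T+e$. If no edge is bad, $T$ is minimal. So let $e$ be bad, let $r$ be the vertex of $C$ nearest to $d$ in $T$, let $R$ be the path from $r$ to $d$ in $T$, and define $U$ as in Lemma~\ref{lem:tail}. By restriction, $f(C\cup R)$ omits $e$.

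We first show that $|U|=3$. Suppose $|U|\ge4$, and consider the two tree paths from the endpoints of $e$ to $r$. If only one of them contains an edge of weight $M$, its endpoint could avoid all such edges by crossing $e$. This contradicts Lemma~\ref{lem:tail}.

So both paths contain such an edge. Let $p$ and $q$ be the first vertices on the two paths whose next edge has weight $M$. The endpoints of $e$ are available to each other, so by Lemma~\ref{lem:local} neither of them is $p$ or $q$. Thus the arc $A$ of $C$ from $p$ to $q$ through $e$ has at least four vertices, and its maximum weight $M'$ is less than $M$. The other arc passes through $r$, so $p$ and $q$ are not adjacent in $C$.

Add to $C\cup R$ a chord $h=(p,q)$ with $M'<W(h)<M$. If the tree omitted $h$, it would be unchanged, and $p$ would violate Lemma~\ref{lem:local}. So $h$ is used, say as the first edge of $p$. The selected route $Q$ of $q$ then avoids $p$, so it meets $A$ only in $q$. By restriction, $p$ still uses $h$ in the graph $A\cup\{h\}\cup Q$. But Lemma~\ref{lem:tail} applies to the route $Q$ of $q$, because $A$ has at least four vertices. It says that $p$ reaches $q$ along $A$, a contradiction.

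Hence $|U|=3$. That is, $C$ is a triangle and $R$ covers all the other vertices. The edge $e$ is incident to $r$, since otherwise Lemma~\ref{lem:local} would make it a heaviest edge of $C$. So $e=(v,r)$, where $T$ is the Hamiltonian path $v,u,r,\dots,d$, and
\[
W(v,u)\le W(v,r)<W(u,r).
\]
In particular $T$ determines $e$, so there is no other bad edge.

Let $T'=T+(v,r)-(u,r)$. The edge $(u,r)$ is heaviest on its cycle with $T'$. Any other edge $h\notin T'$ is heaviest on its cycle with $T$. That cycle changes only if it contains $(u,r)$, and then it gains only edges of $C$, which weigh at most $W(u,r)\le W(h)$. So $T'$ is an MST.

Finally, apply Lemma~\ref{lem:tail} with the trivial path at $d$ and $H=G$. It shows that $W(u,r)$ is at most the heaviest weight on the route of $u$ in $T'$. For nonnegative weights this gives $W(T)\le W(T')+W(u,r)\le2W(T')$.

For (b), fix an ordering $v,u,r,s,\dots$ of $V$ that ends in $d$; if $n=4$, then $s=d$. Let $R$ be the path from $r$ to $d$ in this order. Call $G$ \emph{special} if it contains $R$ and the triangle $u,v,r$, if
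\begin{equation}\label{eq:special}
W(v,u)<W(v,r)<W(u,r)<W(r,s),
\end{equation}
and if $R\subseteq m(G)$. Define
\[
f(G)=\begin{cases}R+(u,r)+(v,u)&\text{if $G$ is special,}\\ m(G)&\text{otherwise.}\end{cases}
\]
Below, ``heavier'' refers to the tie-broken order that defines $m$.

Let $G$ be special, and let $h$ join some $w\in\{u,v\}$ to a vertex of $R$ other than $r$. If $h$ were in $m(G)$, then $(w,r)$ would close a cycle containing the heavier edge $(r,s)$. So $h\notin m(G)$. The cycle that $h$ closes contains $(r,s)$, so $h$ is heavier than $(r,s)$, and hence heavier than the whole triangle. It follows that $m(G)=R+(v,r)+(v,u)$. We now check the axioms.
\begin{description}
\item[Robustness (axiom 1)] Vertices other than $u$ and $v$ always have the same routes as under $m$. So let $w\in\{u,v\}$, and suppose its route in $f(G)$ avoids $e$.

If $G$ is special, this route contains $R$, so $e\notin R$. When $e$ is outside the triangle, $G-e$ is special and the tree is unchanged. When $e$ is in the triangle, $f(G-e)=m(G-e)$ consists of $R$ and the other two triangle edges, so it contains the route of $w$.

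If $G$ is not special, then $w$ has the same route in $m(G)$ and $m(G-e)$. Were $G-e$ special, this route would contain $R$, and $G$ would be special too. So $f=m$ on both graphs.
\item[Scale and shift invariance (axioms 2--3)] The definition uses only comparisons of weights.
\item[Monotonicity (axiom 4)] A strictly heaviest edge that lies on a cycle is not in $m(G)$. If $G$ is special, then by~\eqref{eq:special} it is not in the triangle either. So it is not in $f(G)$.
\item[First hop (axiom 5)] It suffices that each vertex always uses its lightest edge to an available neighbor. We need only check special graphs. The vertices of $R$ have the same first hops and available neighbors as in $m(G)$. The vertex $v$ uses its lightest edge. The available neighbors of $u$ lie on $R$, and $(u,r)$ is its lightest edge to $R$.
\end{description}
Now let $G$ consist of $R$ and the triangle. Put $W(v,r)=2\varepsilon$, $W(u,r)=1$ and $W(r,s)=1+\varepsilon$, and give all other edges weight $\varepsilon$, where $0<\varepsilon<\frac12$. Then $G$ is special, and the ratio of $W(f(G))$ to $W(m(G))$ tends to $2$ as $\varepsilon\to0$.
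\end{proof}

For a small instance, take $n=4$ and let the four weights in~\eqref{eq:special} be $1,2,3,4$. Then $f$ returns a tree of weight $8$, while the MST has weight $7$. The induction step in~\cite{LTZ} needs the missing edge to be lighter than the first hop it would replace. Here the missing edge is $(v,r)$, and $v$ is using the lighter edge $(v,u)$.

One mild link between different vertex sets restores the original conclusion.

\begin{corollary}
Let $f$ be defined, and satisfy axioms 1--5, on all finite vertex sets containing $d$. If attaching a new leaf to $d$ never changes the other selected routes, then $f(G)$ is always an MST.
\end{corollary}

\begin{proof}
Attach three leaves to $d$. The tree is then not a path ending at $d$, so it is minimal by Theorem~\ref{thm:mst}(a). Removing the leaves gives $f(G)$.
\end{proof}

\section{Weakest Link}

The weakest link theorem of~\cite{LTZ} uses \emph{path ordinal invariance} (axiom 7 there). In a graph with one cycle, this axiom allows a non-extreme weight on one of two competing routes to move, without effect, as long as it keeps its rank on that route. Condition (b) below is a special case. The example given in~\cite{LTZ} for the necessity of the axiom is the MST, which is not inverse monotone. Reversing it does not help, since a maximal spanning tree is a weakest link tree. Ratchets settle the question.

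\begin{theorem}\label{thm:weak}
Let $n\ge4$, and let $f$ satisfy axioms 1--3 and inverse monotonicity. The following are equivalent.
\begin{enumerate}
\item[(a)] $f(G)$ is always a weakest link tree.
\item[(b)] On a triangle through $d$ with distinct weights, moving the middle weight to another value strictly between the other two never changes the tree.
\item[(c)] There is a finite $K$ such that, on all graphs with positive weights, the lightest edge of each selected route weighs at least $1/K$ times the best value possible for that vertex.
\end{enumerate}
There are anonymous functions that satisfy the hypotheses and fail all three conditions.
\end{theorem}

\begin{proof}
Negating the weights turns $f$ into a function that satisfies axioms 1--4. In particular, triangles make sense by Lemma~\ref{lem:partial}. By Theorem~\ref{thm:ratchet}, $f$ maximizes a value under which a direct route is worth its weight and $P_{vu}(x,a)$ is worth
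\[
x-\lambda_{vu}(x-a)_+-\mu_{vu}(a-x)_+ .
\]
Clearly (a) implies (c). It also implies (b), because a weakest link tree omits the lightest edge of a triangle with distinct weights.

If (a) fails, some pair $v,u$ has $(\lambda,\mu)\ne(1,0)$. Consider the triangle on $d,u,v$, and write $y=W(v,d)$.

Suppose $\lambda<1$. Take $a=1<x$. The indirect route is worth $t=\lambda+(1-\lambda)x$, which lies in $(1,x)$. As the middle weight $y$ crosses $t$, the route of $v$ changes, so (b) fails. For $1<y<t$, the selected route has weakest link $1$, although $y$ is possible. Since $t\to\infty$ with $x$, (c) fails.

Suppose $\mu>0$. Take $y=1<x$, and choose $a>x$ so large that $x-\mu(a-x)<1$. Then $v$ goes direct, although weakest link $x$ is possible. Since $x$ is arbitrary, (c) fails. Moving the middle weight $x$ close to $a$ makes $v$ switch routes, so (b) fails.

For the last claim, apply Theorem~\ref{thm:ratchet}(b) with $(\lambda,\mu)=(\frac12,0)$ to the negated weights.
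\end{proof}

\section{Message Length}\label{sec:bits}

The classification suggests a different way to single out bottleneck routing, namely by the cost of computing it. Let $k=\lfloor n/2\rfloor-1$, and take a ring made of two routes $P$ and $Q$ of a vertex $v$, each with $k+1$ edges. If a vertex is left over, hang it from $d$. The weights lie in $\{0,1,\dots,n\}$. One operator knows the weights on $P$ and another knows those on $Q$. They must determine the first hop of $v$ by a deterministic two-party protocol.

For the MST, $O(\log n)$ bits suffice, since each operator can announce its heaviest edge. For any function, $O(n\log n)$ bits suffice, since one operator can send all its weights.

\begin{theorem}\label{thm:bits}
Let $n\geq4$, and let $f$ be anonymous and satisfy axioms 1--4. Either $f$ always returns a bottleneck tree, or the operators need $\Omega(n/\log^4n)$ bits in the worst case, with an absolute implied constant. For any fixed parameters $(\lambda,\mu)\neq(1,0)$, they need $\Omega(n)$ bits.
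\end{theorem}

The first bound has to be uniform because the axioms allow the parameters to depend on $n$. By negation and a shift, the same statement holds for inverse monotonicity and weakest link trees.

\begin{reminder}
The Mahler measure $\mathcal M(\theta)$ of an algebraic integer $\theta$ is the product of $\max\{1,|\theta'|\}$ over its conjugates $\theta'$. We use three facts.
\begin{enumerate}
\item If $\theta\neq0$ has degree $D$ and is not a root of unity, then $\log\mathcal M(\theta)\ge c_0/\log^3(2D)$ for an absolute constant $c_0>0$ (Dobrowolski~\cite{Dob}).
\item If $\theta$ is a root of a nonzero integer polynomial, then $\mathcal M(\theta)$ is at most the Euclidean norm of its coefficient vector (Landau; see~\cite{BG}).
\item For a prime $p$, a polynomial $X^p-b$ over a field is irreducible or has a root in that field (Abel).
\end{enumerate}
\end{reminder}

\begin{lemma}\label{lem:sums}
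Let $\theta>0$ be real, with $\theta\ne1$. The sums $\sum_{j<k}\varepsilon_j\theta^j$ with $\varepsilon_j\in\{0,1\}$ take $2^{\Omega(k/\log^4k)}$ distinct values, uniformly in $\theta$. For fixed $\theta$ they take $2^{\Omega(k)}$ values.
\end{lemma}

\begin{proof}
Call a positive integer $p$ \emph{good} if $\theta^p$ is not a root of any nonzero polynomial of degree less than $k$ with coefficients in $\{0,\pm1\}$. For good $p$, the sums that use only exponents divisible by $p$ are distinct, and there are at least $2^{k/p}$ of them. Any $p$ with $\theta^p\ge2$ or $\theta^p\le\frac12$ is good, which proves the second claim.

For the first claim, we may assume that $k$ is large and that $1$ is not good. Then $\theta$ is an algebraic integer of degree $D<k$, and it is not a root of unity. Let $L=C\log^4k$ for a large constant $C$. The interval $[L,2L]$ contains $\Omega(L/\log L)$ primes, and $D$ has at most $\log_2k$ prime factors. So some odd prime $p$ in this interval does not divide $D$.

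The only real root of $X^p-\theta^p$ is $\theta$. By the third fact, $[\mathbb Q(\theta):\mathbb Q(\theta^p)]$ is therefore $1$ or $p$. It divides $D$, so it is $1$. Hence $\theta^p$ also has degree $D$, and by the first fact
\[
\mathcal M(\theta^p)=\mathcal M(\theta)^p\ge\exp\bigl(c_0L/\log^3(2k)\bigr)>k .
\]
By the second fact, $p$ is good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
The parameters of $f$ are thresholds, which can be read off from graphs with distinct weights. By anonymity they have the same value $(\lambda,\mu)$ on all links. Suppose this value is not $(1,0)$.

Number the weights of a route $w_0,\dots,w_k$, starting from $d$, and let $x_i$ be the cost of the suffix with weights $w_0,\dots,w_i$. Let $\varepsilon_1,\dots,\varepsilon_k\in\{0,1\}$.
\begin{itemize}
\item If $\mu>0$, put $w_0=1$ and $w_i=\varepsilon_i$. Then $x_{i-1}\ge1\ge w_i$, so $x_i=(1+\mu)x_{i-1}-\mu w_i$. Set $\theta=1+\mu$.
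\item If $\mu=0$, then $\lambda<1$. Put $w_0=0$ and $w_i=i+\varepsilon_i$. Then $x_{i-1}\le i\le w_i$, so $x_i=(1-\lambda)x_{i-1}+\lambda w_i$. Set $\theta=1-\lambda$.
\end{itemize}
In both cases $x_k$ is a nonconstant affine function of $\sum_i\varepsilon_i\theta^{k-i}$. Let $t_1<\dots<t_N$ be the values it takes, and fix a weighting for each value.

If $P$ costs $t_{2j-1}$ and $Q$ costs $t_{2j}$, then $v$ takes $P$. If $P$ costs $t_{2j-1}$ and $Q$ costs $t_{2i}$ with $i<j$, then $v$ takes $Q$. Two inputs of the first kind cannot share a transcript, since the crossed input of the second kind would then share it too. So there are at least $\lfloor N/2\rfloor$ transcripts, and Lemma~\ref{lem:sums} gives both bounds.
\end{proof}

\section{Tightness of Axioms}

We finish by showing that the classification needs all its hypotheses. We also show that the factor $2$ needs the full strength of robustness. The proofs in~\cite{LTZ} use only \emph{weak robustness}, which says that deleting an edge outside the tree leaves the tree unchanged.

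\begin{theorem}
For $n\ge4$, Theorem~\ref{thm:ratchet}(a) fails if any one of axioms 1--4 is dropped, even if axiom 5 is added. For every $n\geq3$ and $K>1$, some weakly robust function satisfying axioms 2--5 returns a tree $K$ times as heavy as the MST on some graph with nonnegative weights. For $n=3$, both Theorem~\ref{thm:ratchet}(a) and Theorem~\ref{thm:mst}(a) fail.
\end{theorem}

\begin{proof}
We use triangles with $x=W(u,d)$, $a=W(v,u)$ and $y=W(v,d)$. The other vertices hang from $d$ by edges of weight $0$. A ratchet cost never decreases along an extension, so a function that sends $v$ through $u$ while $y<x$ minimizes no ratchet cost. Each example below does this, and satisfies all of axioms 1--5 except the one named.
\begin{description}
\item[Robustness] Fix $\beta_w>0$ for each $w\neq d$. Choose the tree that minimizes $\sum_w\beta_wW(e_w)$, where $e_w$ is the first edge of $w$. Break ties lexicographically by the names of the next hops. Weak robustness and axioms 2--4 are immediate. Moving $w$ to another available neighbor changes only its own term. So $w$ takes the first-named of its lightest such edges, which gives axiom 5. Now take $\beta_u=1$, $\beta_v=K+1$ and $(x,a,y)=(K,0,1)$. Then $v$ routes through $u$, and the tree weighs $K$, while the MST weighs $1$.
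\item[Scale invariance] Apply $m$ after adding $1$ to the weight of $(v,d)$. Take $(x,a,y)=(\frac32,0,1)$.
\item[Shift invariance] Apply $m$ after doubling the weight of $(v,d)$. Take the same triangle.
\item[Monotonicity] Apply $m$ to $-W$. Take $(x,a,y)=(2,3,1)$.
\item[Four vertices] For $n=3$, deleting any edge of a triangle leaves a tree, so weak robustness implies robustness. The first example then satisfies all five axioms.\qedhere
\end{description}
\end{proof}

\section{Discussion}

On four or more nodes, the four core axioms leave a designer two numbers per directed link and a tie-breaking rule. Any further requirement can therefore be understood by asking which numbers it permits and what it says about ties. Ordinal invariance on triangles, a bounded approximation ratio and, for anonymous functions, short messages each fix the numbers at the bottleneck values. The first hop axiom fixes them too, and it also determines the tree's weight, except for a choice made by the last two nodes of a Hamiltonian path.

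We have not classified the tie-breaking rules. They matter only on a null set when every $\mu_{vu}$ is positive, but Theorem~\ref{thm:mst}(b) shows that they can matter on open sets in the bottleneck case. Nor have we treated the shortest path theorem of~\cite{LTZ}, which does not assume shift invariance. It would be interesting to know whether the logarithmic factors can be removed from the uniform bound of Theorem~\ref{thm:bits}, and what takes the place of ratchets when traffic may be split between routes.

\end{document}
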